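\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\pt}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\df}{\,\mathrm d}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bfseries Local Exact Controllability of the Parabolic $p$-Laplace Equation to Steady States with Conical Critical Points: the Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the parabolic $p$-Laplace equation in a smooth bounded domain of $\R^N$, where $N\ge2$ and $p>2N/(N+2)$, with a control acting on an open subset. The target is a steady state that is smooth except at finitely many critical points, all interior. At each such point $c$ its gradient is assumed to be asymptotic to a nonvanishing homogeneous field of degree $\beta_c$. For a control region away from these points, we prove that local exact controllability, by small controls, holds if and only if $(p-2)\beta_c<2$ for every $c$. In the plane this decides the question for all $1<p<\infty$ and all $p$-harmonic targets that are smooth and have no critical point near the boundary. For the capacitary potential of any smooth plane domain with two holes, the condition is $p<(10+2\sqrt{13})/3$.
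\end{abstract}

\section{Introduction}

The subject of this paper is the controlled quasilinear equation
\begin{equation}\label{main}
\begin{cases}
\pt_tu-\Delta_pu=\mu u+g+\chi_\om f,&\text{in }Q=\Om\times(0,T),\\
u=u_*,&\text{on }\pt\Om\times(0,T),\\
u(0)=u_0,&\text{in }\Om.
\end{cases}
\end{equation}
Here $\Delta_pu=\Div(|\nabla u|^{p-2}\nabla u)$, $\Om\subset\R^N$ is a bounded connected domain of class $C^\infty$, $N\ge2$, and $\frac{2N}{N+2}<p<\infty$. The set $\om\subset\Om$ is open and nonempty, $u_0\in L^2(\Om)$, and $f\in L^2(Q)$ is the control. The constant $\mu\ge0$ and the source $g=g(x)$ are given; the main case is $\mu=0$, $g=0$. The target $u_*$ is a steady state, that is, $-\Delta_pu_*=\mu u_*+g$ weakly.

We call \eqref{main} \emph{locally exactly controllable to $u_*$ in time $T$} if for every $\e>0$ there is $\delta>0$ with the following property: whenever $\|u_0-u_*\|_{L^2(\Om)}<\delta$, some control with $\|f\|_{L^2(Q)}<\e$ gives $u(T)=u_*$.

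For $p\ne2$, uniform parabolicity is lost on the critical set $Z=\{x\in\ol\Om:\nabla u_*(x)=0\}$. We call an isolated interior point $c\in Z$ \emph{conical of order $\beta_c>0$} if
\begin{equation}\label{conical}
r^{-\beta_c}\nabla u_*(c+r\,\cdot)\to H_c\quad\text{in }C^\infty_{\rm loc}(\R^N\setminus\{0\})\quad\text{as }r\to0^+,
\end{equation}
where $H_c$ is positively homogeneous of degree $\beta_c$ and has no zero in $\R^N\setminus\{0\}$. Our standing assumption is:
\begin{itemize}
\item[\bf(A)] $u_*\in C^1(\ol\Om)\cap C^\infty(\ol\Om\setminus Z)$, the set $Z$ is a finite subset of $\Om$, and each of its points is conical.
\end{itemize}
We write
\begin{equation}\label{alpha}
\alpha_c=(p-2)\beta_c .
\end{equation}
Near $c$, the diffusion matrix of the linearized equation is anisotropic and of size $|x-c|^{\alpha_c}$.

Null controllability of linear uniformly parabolic equations from arbitrary open sets is due to Lebeau and Robbiano \cite{LR} and to Fursikov and Imanuvilov \cite{FI}. For the coefficient $|x|^\alpha$ in one dimension, the critical exponent is $\alpha=2$ at an endpoint \cite{CMV}, and $\alpha=1$ at an interior point controlled from one side \cite{CFM}. Our starting point is the paper of Yang, Guo and Zhong \cite{YGZ} on the null controllability of $\pt_t-\Div(|x|^\alpha\nabla\,\cdot)$ for $N\ge2$ and $0<\alpha<2$, from an open set away from the origin. Hyperbolic and Schr\"odinger equations with an interior degenerate point are treated in \cite{YW,YSGZ}.

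For quasilinear equations, local controllability is known in the uniformly parabolic case; see \cite{LZ} and, for diffusion depending on the gradient, \cite{FLTM}. Degenerate quasilinear equations in one dimension are studied in \cite{CDLV,CDDM,Ge}. In \cite{CDLV} the degeneracy comes from a given coefficient, and in \cite{CDDM} one of the controls acts on the whole interval. In \cite{Ge} the singular terms are removed from the nonlinearity. We know of no exact controllability result for \eqref{main}, with $p\neq2$ and $N\ge2$, in which the target has a critical point outside the control region. Such points are often unavoidable. For example, every target that vanishes on $\pt\Om$ has an interior extremum.

We prove that, under (A) and for $\ol\om\cap Z=\emptyset$, equation \eqref{main} is locally exactly controllable to $u_*$ in time $T$ if and only if
\begin{equation}\label{sub}
\alpha_c<2\quad\text{for every }c\in Z
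\end{equation}
(Theorems \ref{positive} and \ref{negative}). The condition depends on neither $T$ nor $\om$. When it holds and $\mu=0$, every initial state can be driven exactly to $u_*$ in finite time, and for $p>2$ this time is independent of the initial state. The necessity of \eqref{sub} concerns small controls, as in the definition above. We do not decide what large controls can do when \eqref{sub} fails.

In the plane, every interior critical point of a nonconstant $p$-harmonic function is conical, so no hypothesis on these points is needed. At a point of multiplicity $n$, condition \eqref{sub} becomes $p<p_n$, where $p_n$ is the root greater than $2$ of
\begin{equation}\label{pn}
n^2(p-2)(3p-2)=4(2n+1)(p-1).
\end{equation}
The numbers $p_n$ decrease to $2$, and
\[
p_1=\frac{10+2\sqrt{13}}3\approx5.737,\qquad p_2=\frac{13+\sqrt{61}}6\approx3.468 .
\]
This classifies, for all $1<p<\infty$, the planar $p$-harmonic targets that are smooth and have no critical point near $\pt\Om$ (Theorem \ref{plane}). In every dimension $N\ge2$ we also obtain the threshold $p=4$ for Morse targets. In a ball, for every $p>2$, we obtain local exact controllability to the positive separable solution of $\pt_tu=\Delta_pu$.

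The main difficulty is that a perturbation moves the critical points. However small $u-u_*$ is, its gradient need not be small compared with $\nabla u_*$ near $Z$, so the linearization is not valid there pointwise. We show that the nonlinear and linear solutions nevertheless agree to superlinear order in a weak norm. For this we test the equation with adjoint solutions that have been made constant near $Z$, on a scale tied to the size of the data. Only the energy estimate is required of the nonlinear solution.

Several ingredients are borrowed. The linear estimate combines the multiplier method \cite{Lions}, used for degenerate waves in \cite{ACL}, with Russell's idea of passing from waves to heat \cite{Ru} and with the inequalities of \cite{LR}. The iteration on shrinking time intervals follows \cite{ACU}; see also \cite{LTT}. The obstruction is a waiting-time barrier of the kind familiar from slow diffusion \cite{Va2}. The structure of planar critical points is due to Iwaniec and Manfredi \cite{IM} and Aronsson \cite{Ar}. The results of \cite{YGZ} are not used in the proofs.

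Section \ref{S2} introduces the solution spaces and proves a gradient estimate for the linearized operator. Section \ref{S3} compares the nonlinear and linear solutions. Section \ref{S4} proves a spectral inequality. Section \ref{S5} contains the controllability theorems and their applications.

\section{Solution spaces}\label{S2}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Om)$, and $\|\cdot\|_q$ for the $L^q$ norm. Constants may depend on $\Om,\om,p,\mu$ and $u_*$.

\subsection{The nonlinear equation and its linearization}

Let $a(\xi)=|\xi|^{p-2}\xi$. For $x\in\ol\Om\setminus Z$ and $\xi\in\R^N$ put
\[
w=|\nabla u_*|^{p-2},\qquad A=Da(\nabla u_*)=w\Big(I+(p-2)\frac{\nabla u_*\otimes\nabla u_*}{|\nabla u_*|^2}\Big),
\]
\[
F(x,\xi)=a(\nabla u_*+\xi)-a(\nabla u_*),\qquad J(x,\xi)=(|\nabla u_*|+|\xi|)^{p-2}|\xi|^2,
\]
and let $E(y)=\int_\Om J(x,\nabla y)\df x$. The eigenvalues of $A$ are $w$ and $(p-1)w$. The difference $z=u-u_*$ solves
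\begin{equation}\label{zeq}
\pt_tz-\Div F(x,\nabla z)=\mu z+\chi_\om f,\qquad z|_{\pt\Om}=0,\qquad z(0)=z_0:=u_0-u_*.
\end{equation}
The operator $-\Div F(x,\nabla\,\cdot)$ is the subdifferential in $L^2(\Om)$ of a convex lower semicontinuous functional with domain $W_0^{1,p}(\Om)\subset L^2(\Om)$. Hence \eqref{zeq} has a unique weak solution
\[
z\in C([0,T];L^2(\Om))\cap L^p(0,T;W_0^{1,p}(\Om));
\]
see \cite{Br}. Since $F$ is monotone in $\xi$, the comparison principle holds. Testing with $z$, and using the standard inequality $F(x,\xi)\cdot\xi\ge C^{-1}J(x,\xi)$, gives
\begin{equation}\label{dissipation}
\frac12\frac{\mathrm d}{\mathrm dt}\|z\|^2+C^{-1}E(z)\le\mu\|z\|^2+\|f\|\,\|z\|.
\end{equation}
Therefore
\begin{equation}\label{energy}
\sup_{0\le t\le T}\|z(t)\|^2+\int_0^TE(z(t))\df t\le C_TM^2,\qquad M:=\|z_0\|+\|f\|_{L^2(Q)},
\end{equation}
with $C_T$ bounded for $T\le1$.

\begin{lemma}\label{pointwise}
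For $x\notin Z$ and $\xi\in\R^N$,
\[
|F-A\xi|\le\frac{CJ}{|\nabla u_*|},\qquad |F|+w|\xi|\le Cw^{1/2}J^{1/2}+\frac{CJ}{|\nabla u_*|}.
\]
\end{lemma}

\begin{proof}
If $|\xi|\le\frac12|\nabla u_*|$, then $J$ is comparable to $w|\xi|^2$. Taylor's formula gives $|F|\le Cw|\xi|$ and $|F-A\xi|\le C|\nabla u_*|^{p-3}|\xi|^2$. If $|\xi|>\frac12|\nabla u_*|$, then $J$ is comparable to $|\xi|^p$, and $|\nabla u_*|(|F|+w|\xi|)\le C|\xi|^p$. Both inequalities follow in each case.
\end{proof}

Choose $R\in(0,\frac14)$ so that the balls $\ol{B_{4R}(c)}$, $c\in Z$, are disjoint and contained in $\Om$. By \eqref{conical}, $r^{-\alpha_c}A(c+r\,\cdot)$ converges in $C^\infty_{\rm loc}(\R^N\setminus\{0\})$ to $Da(H_c)$, which is positive definite and homogeneous of degree $\alpha_c$. Thus, in $B_{4R}(c)\setminus\{c\}$,
\begin{equation}\label{symbol}
\begin{gathered}
C^{-1}|x-c|^{\beta_c}\le|\nabla u_*|\le C|x-c|^{\beta_c},\qquad |D^2u_*|\le C|x-c|^{\beta_c-1},\\
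|D^jA|\le C_j|x-c|^{\alpha_c-j}\quad(j\ge0).
\end{gathered}
\end{equation}

\emph{From here to the end of Section \ref{S5.1} we assume \eqref{sub}.} Fix $\kappa<2$ larger than every $\alpha_c$. By Euler's identity for $Da(H_c)$, after decreasing $R$ we have
\begin{equation}\label{euler}
((x-c)\cdot\nabla)A\le\kappa A\quad\text{in }B_{4R}(c)\setminus\{c\}
\end{equation}
as quadratic forms.

Let $\mathcal D$ be the set of functions in $C_0^\infty(\Om)$ that are constant near each point of $Z$. Let $V$ be its completion for the norm
\[
\|y\|_V^2=\int_\Om A\nabla y\cdot\nabla y\df x .
\]
We use $\mathcal D$ because $w$ need not be integrable when $p<2$.

At $q=\frac{2N}{N+2}$ one has $\frac q{2-q}=\frac N2$. By \eqref{sub} we can therefore fix $q$ with
\[
\frac{2N}{N+2}<q<\min\{2,p\},\qquad w^{-q/(2-q)}\in L^1(\Om).
\]
Put $q^*=\frac{Nq}{N-q}>2$ and $\sigma=N(\frac12-\frac1{q^*})\in(0,1)$.

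\begin{lemma}\label{embedding}
\begin{enumerate}
\item[(i)] $V\subset W_0^{1,q}(\Om)$, with $\|\nabla y\|_q\le C\|y\|_V$, and the embedding $V\subset L^2(\Om)$ is compact.
\item[(ii)] If $y\in W_0^{1,p}(\Om)$ and $E(y)\le1$, then $\|\nabla y\|_q\le CE(y)^{1/2}$.
\item[(iii)] If $y\in W_0^{1,q}(\Om)$ and $S\subset\Om$ is measurable, then $\|y\|_{L^2(S)}\le C|S|^{\sigma/N}\|\nabla y\|_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
H\"older's inequality gives $\|\nabla y\|_{L^q(S)}^2\le C\int_Sw|\nabla y|^2\df x$ for every measurable $S$. Together with the Rellich--Kondrachov theorem this proves (i). It also proves (ii) for $p\ge2$, since then $J\ge w|\xi|^2$.

For $p<2$, apply the same inequality on the set where $|\nabla y|\le|\nabla u_*|$. On the complement $|\nabla y|^p\le CJ$, so the $L^q$ norm there is at most $CE(y)^{1/p}\le CE(y)^{1/2}$. Part (iii) follows from the H\"older and Sobolev inequalities.
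\end{proof}

Let $L$ be the positive self-adjoint operator in $L^2(\Om)$ associated with the form $\|\cdot\|_V^2$ on $V$. It acts as $-\Div(A\nabla\,\cdot)$ in $\Om\setminus Z$, and $C_0^\infty(\Om\setminus Z)\subset D(L^j)$ for every $j$. By Lemma \ref{embedding}, it has eigenvalues $0<\lambda_1\le\lambda_2\le\cdots\to\infty$ and an orthonormal basis of real eigenfunctions $\Phi_j\in C^\infty(\ol\Om\setminus Z)$. The linearization of \eqref{zeq} is
\begin{equation}\label{veq}
\pt_tv+Lv=\mu v+\chi_\om f,\qquad v(0)=z_0 .
\end{equation}

\subsection{A property of the linearized operator}

Fix $\zeta\in C_0^\infty(B_2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_1$. For $c\in Z$ and $0<r\le R$, set
\[
\zeta_{c,r}(x)=\zeta\Big(\frac{x-c}r\Big),\qquad D_r(c)=B_{2r}(c)\setminus\ol{B_r(c)},\qquad m_{c,r}y=\frac1{|D_r(c)|}\int_{D_r(c)}y\df x .
\]
The annuli $D_r(c)$ are connected because $N\ge2$, so Poincar\'e's inequality holds on them. Let $d(x)=\min\{R,\dist(x,Z)\}$, and fix an integer $k>\frac N4+1$. In particular $k\ge2$.

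\begin{lemma}\label{gradient}
There is $\gamma\in(0,\sigma]$ such that every $\phi\in D(L^k)$ belongs to $C^2(\ol\Om\setminus Z)$ and satisfies
\begin{equation}\label{grad}
|\nabla\phi|\le Cw^{-1/2}d^{\,\gamma-N/2}\|L^k\phi\|\quad\text{in }\ol\Om\setminus Z .
\end{equation}
\end{lemma}

\begin{proof}
Normalize $\|L^k\phi\|=1$. Then $\|\phi\|_V\le C$ and $\|L^j\phi\|\le C$ for $0\le j\le k$. Away from $Z$, the assertions follow from $H^{2k}$ regularity for the Dirichlet problem. It remains to work near one critical point. We take it to be $0$ and omit it from the notation.

\emph{Step 1.} We use Widman's hole-filling argument \cite{Wi}. Let $I(r)=\int_{B_r}A\nabla\phi\cdot\nabla\phi\df x$ and $y=\zeta_r(\phi-m_r\phi)$. On $D_r$ the weight $w$ is comparable to $r^\alpha$, so Poincar\'e's inequality gives $\|y\|_V^2\le CI(2r)\le C$. The map $\phi\mapsto y$ preserves $\mathcal D$, hence $y\in V$. By Poincar\'e's inequality again and Lemma \ref{embedding},
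\[
I(r)-C\big(I(2r)-I(r)\big)\le\int_\Om A\nabla\phi\cdot\nabla y\df x=(L\phi,y)\le Cr^\sigma .
\]
Thus $I(r)\le\theta I(2r)+Cr^\sigma$ for $r\le R$, with a fixed $\theta<1$. Iteration gives $I(r)\le Cr^{2\gamma}$ for $r\le2R$ and some $\gamma>0$. We decrease $\gamma$ so that $\gamma\le\min\{\sigma,1-\alpha/2\}$.

\emph{Step 2.} On $D_1$ put $\phi_r(x)=\phi(rx)-m_r\phi$ and $L_r=-\Div(r^{-\alpha}A(rx)\nabla\,\cdot)$. By \eqref{symbol}, these operators are uniformly elliptic, and their coefficients are bounded in every $C^j$ independently of $r$. For $1\le j\le k$ we have $L_r^j\phi_r=r^{j(2-\alpha)}(L^j\phi)(r\,\cdot)$. Using Step 1, we get
\[
\|\phi_r\|_{L^2(D_1)}\le Cr^{1-\frac{N+\alpha}2+\gamma},\qquad
\|L_r^j\phi_r\|_{L^2(D_1)}\le Cr^{2-\alpha-\frac N2}\le Cr^{1-\frac{N+\alpha}2+\gamma}.
\]
Interior elliptic estimates give the same bound for $|\nabla\phi_r|$ on the sphere of radius $\frac32$. Dividing by $r$ yields \eqref{grad} on $|x|=\frac32r$.
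\end{proof}

\section{Approximations}\label{S3}

In this section $0<T\le1$. We let $z$ and $v$ solve \eqref{zeq} and \eqref{veq} with the same data $(z_0,f)$, and $M$ is as in \eqref{energy}. We first estimate $z-v$ in a weak norm.

\begin{theorem}\label{weak}
There are $\vartheta\in(0,1)$ and $C>0$, independent of $T$, such that for $M\le1$, $t_1\in(0,T]$ and $\psi\in C_0^\infty(\Om\setminus Z)$,
\[
|(z(t_1)-v(t_1),\psi)|\le CM^{1+\vartheta}\|L^k\psi\| .
\]
\end{theorem}

\begin{proof}
We may assume $M>0$ and $\|L^k\psi\|=1$. Let $\phi(t)=e^{-(t_1-t)(L-\mu)}\psi$. Then $\phi\in C^1([0,t_1];D(L^k))$ and $\|L^k\phi(t)\|\le C$.

\emph{Step 1.} For $0<\e\le R$ define
\[
Py=y-\sum_{c\in Z}\zeta_{c,\e}\,(y-m_{c,\e}y),\qquad S_\e=\bigcup_{c\in Z}B_{2\e}(c).
\]
The function $Py$ is constant on each $B_\e(c)$ and equals $y$ outside $S_\e$. Moreover $\|y-Py\|\le C\|y\|_{L^2(S_\e)}$. Since $\phi(t)$ and $L\phi(t)$ are bounded in $V$, Lemma \ref{embedding} and \eqref{energy} give, uniformly in $t$,
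\begin{equation}\label{small}
\|\phi-P\phi\|+\|L\phi-PL\phi\|\le C\e^\sigma,\qquad |(z-Pz,L\phi)|\le CM\e^\sigma .
\end{equation}

By Lemma \ref{gradient}, $P\phi\in C^1([0,t_1];C^1(\ol\Om))$, and $P\phi$ vanishes on $\pt\Om$. It is therefore a test function for \eqref{zeq}. The terms containing $\mu$ cancel, and we obtain
\[
(z(t_1),P\psi)-(z_0,P\phi(0))=\int_0^{t_1}\Big[(z,PL\phi)-\int_\Om F(x,\nabla z)\cdot\nabla P\phi\df x+(\chi_\om f,P\phi)\Big]\df t .
\]
For the linear equation,
\[
(v(t_1),\psi)-(z_0,\phi(0))=\int_0^{t_1}(\chi_\om f,\phi)\df t .
\]
We also have
\[
(Py,L\phi)=\int_\Om A\nabla Py\cdot\nabla\phi\df x\qquad\text{for }y\in W_0^{1,p}(\Om).
\]
Indeed, this holds for $y\in C_0^\infty(\Om)$ because $Py\in\mathcal D$. It extends by density, since $A\nabla\phi$ is bounded outside the balls $B_\e(c)$. Combining the three identities with \eqref{small} yields
\begin{equation}\label{difference}
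|(z(t_1)-v(t_1),\psi)|\le CM\e^\sigma+\int_0^{t_1}\!\!\int_\Om|K|\df x\df t,
\end{equation}
where $K=A\nabla Pz\cdot\nabla\phi-F(x,\nabla z)\cdot\nabla P\phi$.

\emph{Step 2.} We estimate $K$ at a fixed time. It vanishes on the balls $B_\e(c)$. Outside these balls, $|\nabla\phi|$ and $|\nabla u_*|^{-1}$ are bounded by fixed negative powers of $\e$, by \eqref{grad} and \eqref{symbol}. Choose $\ell>0$ so that the product of the two bounds is at most $C\e^{-\ell}$.

Outside $S_\e$ we have $K=(A\nabla z-F)\cdot\nabla\phi$. Lemma \ref{pointwise} gives
\[
\int_{\Om\setminus S_\e}|K|\df x\le C\e^{-\ell}E(z).
\]
On an annulus $D=D_\e(c)$, the Poincar\'e inequalities in $L^\infty$ and $L^1$ give
\[
\sup_D|\nabla P\phi|\le C\sup_D|\nabla\phi|,\qquad\int_D|\nabla Pz|\df x\le C\int_D|\nabla z|\df x .
\]
Since $w$ is comparable to a constant on $D$, Lemmas \ref{pointwise} and \ref{gradient} imply
\begin{align*}
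\int_D|K|\df x&\le C\sup_D|\nabla\phi|\int_D\big(w|\nabla z|+|F|\big)\df x\\
&\le C\e^{\gamma-N/2}\int_DJ^{1/2}\df x+C\e^{-\ell}E(z)
\le C\e^\gamma E(z)^{1/2}+C\e^{-\ell}E(z).
\end{align*}

\emph{Step 3.} By \eqref{energy} and $\gamma\le\sigma$, the right side of \eqref{difference} is at most $C(\e^\gamma M+\e^{-\ell}M^2)$. The choice $\e=RM^{1/(\gamma+\ell)}$ proves the theorem with $\vartheta=\gamma/(\gamma+\ell)$.
\end{proof}

When the linear solution is driven to zero, the energy estimate converts this weak bound into an $L^2$ bound.

\begin{corollary}\label{strong}
There are $\rho\in(0,1)$ and $C_0\ge1$, independent of $T$, with the following property. If $v(T/2)=0$, $f=0$ for $t>T/2$, and $M\le C_0^{-1}\sqrt T$, then
\[
\|z(T)\|\le C_0T^{-1/2}M^{1+\rho}.
\]
\end{corollary}

\begin{proof}
Assume $M>0$. By \eqref{energy}, for $C_0$ large there is $t_1\in(T/2,T)$ such that $y=z(t_1)$ belongs to $W_0^{1,p}(\Om)$ and $E(y)\le CM^2/T\le1$. Lemma \ref{embedding}(ii) gives $\|\nabla y\|_q\le CMT^{-1/2}$.

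Extend $y$ by zero. For $0<h\le1$, let $\varrho_h$ be a standard mollifier supported in $B_h$, and put
\[
\Om_h=\{x\in\Om:\dist(x,\pt\Om\cup Z)>2h\},\qquad\psi=\varrho_h*(\chi_{\Om_h}y)\in C_0^\infty(\Om\setminus Z).
\]
The support of $\psi$ is at distance at least $h$ from $Z$. Hence \eqref{symbol} gives $\|L^k\psi\|\le Ch^{-m}\|y\|$ for a fixed $m\ge1$.

The function $y-\varrho_h*y$ has $L^q$ norm at most $Ch\|\nabla y\|_q$ and $L^{q^*}$ norm at most $C\|\nabla y\|_q$. Since $\frac12=\frac\sigma q+\frac{1-\sigma}{q^*}$, its $L^2$ norm is at most $Ch^\sigma\|\nabla y\|_q$. Also $|\Om\setminus\Om_h|\le Ch$. With Lemma \ref{embedding}(iii) we obtain $\|y-\psi\|\le Ch^{\sigma/N}\|\nabla y\|_q$.

As $v(t_1)=0$, Theorem \ref{weak} now gives
\[
\|y\|^2=(y,y-\psi)+(y,\psi)\le C\|y\|\big(h^{\sigma/N}MT^{-1/2}+h^{-m}M^{1+\vartheta}\big).
\]
Take $h=M^{\vartheta/(2m)}$ and $\rho=\vartheta\sigma/(2mN)$. Then $\|y\|\le CT^{-1/2}M^{1+\rho}$. Finally, $\|z(T)\|\le e^\mu\|y\|$ by \eqref{dissipation}.
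\end{proof}

\section{Spectral inequality}\label{S4}

To iterate Corollary \ref{strong}, we need null controls for \eqref{veq} with a bound on their cost as $T\to0$. Set
\[
G=\Om\setminus\bigcup_{c\in Z}\ol{B_R(c)},\qquad G'=\Om\setminus\bigcup_{c\in Z}\ol{B_{R/2}(c)},\qquad X(x)=\sum_{c\in Z}\zeta_{c,R}(x)(x-c).
\]
The sets $G$ and $G'$ are connected because $N\ge2$. Shrinking $\om$ and then $R$, we may assume that $\om$ is a ball with $\ol\om\subset G$. For $\Lambda\ge1$, let $\mathcal E_\Lambda$ be the real span of the $\Phi_j$ with $\lambda_j\le\Lambda$.

\subsection{A multiplier estimate}

In \cite{YGZ} the coefficient is regularized in order to justify integration by parts at the degenerate point. The identities needed here require only finite energy near $Z$, so a cut-off suffices.

\begin{lemma}\label{rellich}
For $y\in\mathcal E_\Lambda$ we have $\|X\cdot\nabla y\|\le C\|y\|_V$, and
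\begin{align*}
2(y,X\cdot\nabla y)&=-\int_\Om(\Div X)\,y^2\df x,\\
2(Ly,X\cdot\nabla y)&=\int_\Om\Big[2\sum_{i,l}(A\nabla y)_i\,\pt_iX_l\,\pt_ly-(\Div X)A\nabla y\cdot\nabla y-\big((X\cdot\nabla)A\big)\nabla y\cdot\nabla y\Big]\df x .
\end{align*}
\end{lemma}

\begin{proof}
The first assertion follows from $|X|^2\le Cw$. Let $X_\e=(1-\sum_c\zeta_{c,\e})X$. This field has compact support in $\Om\setminus Z$, where $y$ and $A$ are smooth. Both identities therefore hold for $X_\e$, by integration by parts. Uniformly in $\e$,
\[
|DX_\e|\le C,\qquad|X_\e|^2\le Cw,\qquad|X_\e|\,|DA|\le Cw .
\]
Every integrand is thus dominated by $C(w|\nabla y|^2+y^2+|Ly|^2)$, and we may let $\e\to0$.
\end{proof}

For $\phi=\sum\phi_j\Phi_j\in\mathcal E_\Lambda$ and $t\in\C$, define
\[
W(t)=\sum_{\lambda_j\le\Lambda}\phi_j\frac{\sin(\sqrt{\lambda_j}\,t)}{\sqrt{\lambda_j}}\Phi_j,\qquad
\mathcal W(t)=(\pt_tW(t),\nabla W(t))|_G .
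\]
The function $\mathcal W$ is entire, with values in $L^2(G;\C^{N+1})$, and
\begin{equation}\label{growth}
\|\mathcal W(t)\|_{L^2(G)}\le Ce^{\sqrt\Lambda|t|}\|\phi\| .
\end{equation}

\begin{lemma}\label{wave}
There are $T_0,C>0$, independent of $\Lambda$ and $\phi$, such that
\[
\|\phi\|\le C\max_{0\le t\le T_0}\|\mathcal W(t)\|_{L^2(G)} .
\]
\end{lemma}

\begin{proof}
For real $t$ we have $W_{tt}+LW=0$ and $\|W_t\|^2+\|W\|_V^2=\|\phi\|^2$. Let $b=N-1+\kappa/2$ and
\[
\mathcal M(t)=(W_t,\,2X\cdot\nabla W+bW).
\]
Then $|\mathcal M|\le C\|\phi\|^2$, and
\[
\mathcal M'=-2(LW,X\cdot\nabla W)+2(W_t,X\cdot\nabla W_t)+b\|W_t\|^2-b\|W\|_V^2 .
\]
Use Lemma \ref{rellich} to write the right side as an integral over $\Om$. In $B_R(c)$ we have $X=x-c$. By \eqref{euler}, the integrand there is at most
\[
(N-2+\kappa-b)A\nabla W\cdot\nabla W+(b-N)W_t^2=-\Big(1-\frac\kappa2\Big)\big(A\nabla W\cdot\nabla W+W_t^2\big).
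\]
In $G$ it is at most $C|\mathcal W|^2$. Hence
\[
\mathcal M'(t)\le-\Big(1-\frac\kappa2\Big)\|\phi\|^2+C\|\mathcal W(t)\|_{L^2(G)}^2 .
\]
Integrate over $(0,T_0)$, with $T_0$ large enough to absorb $\mathcal M(0)$ and $\mathcal M(T_0)$.
\end{proof}

\subsection{Propagation from the control region}

On $\ol{G'}$ the matrix $A$ is smooth and uniformly elliptic. We use the following form of the Lebeau--Robbiano interpolation inequality.

\begin{lemma}[\cite{LR}; see also \cite{LL}]\label{interpolation}
There are $C>0$ and $\theta\in(0,1)$ with the following property. Let $U\in H^2((0,3)\times G')$ solve $\pt_s^2U+\Div(A\nabla U)=0$ and vanish on $(0,3)\times\pt\Om$ and on $\{0\}\times G'$. Then
\[
\|U\|_{H^1((1,2)\times G)}\le C\|U\|_{H^1((0,3)\times G')}^{1-\theta}\|\pt_sU(0)\|_{L^2(\om)}^\theta .
\]
\end{lemma}

This is the usual finite chain of three local inequalities: from $\{0\}\times\om$ to an interior ball, between interior balls, and from the interior to the Dirichlet boundary. No condition is needed on the spheres $\pt B_{R/2}(c)$, since $\ol G$ is at positive distance from them.

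\begin{theorem}\label{spectral}
Under {\rm(A)} and \eqref{sub}, there is $C>0$ such that
\[
\|\phi\|\le Ce^{C\sqrt\Lambda}\|\phi\|_{L^2(\om)}\qquad\text{for all }\Lambda\ge1,\ \phi\in\mathcal E_\Lambda .
\]
\end{theorem}

\begin{proof}
Let $B=e^{(T_0+3)\sqrt\Lambda}\|\phi\|$. The function $U(s)=-iW(is)$ satisfies the hypotheses of Lemma \ref{interpolation}, with $\pt_sU(0)=\phi$ and $\|U\|_{H^1((0,3)\times G')}\le CB$. Consider the entire function $\mathcal P(t)=\int_i^t\mathcal W(t')\df t'$. By \eqref{growth} and Lemma \ref{interpolation},
\[
\|\mathcal P(t)\|_{L^2(G)}\le
\begin{cases}
CB,&|t|\le T_0+3,\\
CB^{1-\theta}\|\phi\|_{L^2(\om)}^\theta,&t\in i[1,2].
\end{cases}
\]
Apply the two-constants theorem to the subharmonic function $\log\|\mathcal P\|_{L^2(G)}$ in the disc $|t|<T_0+3$ slit along $i[1,2]$. On the compact set $\{t:\dist(t,[0,T_0])\le\frac12\}$, the harmonic measure of the slit has a positive lower bound. On this set we therefore have
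\[
\|\mathcal P(t)\|_{L^2(G)}\le CB^{1-\theta'}\|\phi\|_{L^2(\om)}^{\theta'}
\]
for a fixed $\theta'\in(0,1)$. Cauchy's estimate gives the same bound for $\mathcal W=\mathcal P'$ on $[0,T_0]$. By Lemma \ref{wave}, $\|\phi\|\le CB^{1-\theta'}\|\phi\|_{L^2(\om)}^{\theta'}$, and the theorem follows.
\end{proof}

For a nonnegative self-adjoint operator, a spectral inequality with constant $Ce^{C\sqrt\Lambda}$ implies null controllability of the associated heat equation at cost $Ce^{C/T}$ \cite{Mi}. Applying this to $e^{-\mu t}v$ gives the next statement.

\begin{corollary}\label{linear}
For $0<T\le1$ and $z_0\in L^2(\Om)$, there is a control with $\|f\|_{L^2(Q)}\le e^{C/T}\|z_0\|$ such that the solution of \eqref{veq} satisfies $v(T)=0$.
\end{corollary}

\begin{remark}
This section uses only the smoothness and ellipticity of $A$ away from $Z$, its comparability with $|x-c|^{\alpha_c}I$ near $c$, and the bounds on $A$ in \eqref{symbol} and \eqref{euler}. It therefore applies to $A=|x|^\alpha I$ with $\alpha<2$. For smooth domains it recovers the null controllability statement of \cite{YGZ}, with cost $e^{C/T}$.
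\end{remark}

\section{Exact controllability}\label{S5}

\subsection{Sufficiency of the condition}\label{S5.1}

\begin{theorem}\label{positive}
Let $N\ge2$ and $p>\frac{2N}{N+2}$. Assume {\rm(A)} and $(p-2)\beta_c<2$ for every $c\in Z$. Let $\om\subset\Om$ be any nonempty open set.
\begin{enumerate}
\item[(i)] There is $C>0$ such that, whenever $0<T\le1$ and $\|u_0-u_*\|\le e^{-C/T}$, some control with
\[
\|f\|_{L^2(Q)}\le e^{C/T}\|u_0-u_*\|
\]
gives $u(T)=u_*$. In particular, \eqref{main} is locally exactly controllable to $u_*$ in every time $T>0$.
\item[(ii)] If $\mu=0$, every $u_0\in L^2(\Om)$ can be driven exactly to $u_*$ in finite time. If also $p>2$, the time and a bound for the control can be chosen independently of $u_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1.} Let $0<\tau\le1$. Take the linear null control of Corollary \ref{linear} on $(0,\tau/2)$, extend it by zero, and use it in \eqref{zeq}. By Corollary \ref{strong}, there is $C_1>0$ such that $\|z_0\|\le e^{-C_1/\tau}$ implies
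\begin{equation}\label{step}
\|f\|_{L^2(\Om\times(0,\tau))}\le e^{C_1/\tau}\|z_0\|,\qquad\|z(\tau)\|\le e^{C_1/\tau}\|z_0\|^{1+\rho}.
\end{equation}

\emph{Step 2.} Put
\[
b=1+\frac\rho2,\qquad\tau_j=\frac T{2(j+1)^2},\qquad t_0=0,\qquad t_{j+1}=t_j+\tau_j .
\]
Then $t_j\to t_\infty<T$. Choose $C_2\ge1$ such that $2C_1(j+1)^2\le C_2(b^j-b^{j-1})$ for all $j\ge0$. If $0<\delta:=\|z_0\|\le e^{-C_2/T}$, then $e^{C_1/\tau_j}\delta^{b^j}\le\delta^{b^{j-1}}\le1$.

Suppose that $\|z(t_j)\|\le\delta^{b^j}$, as is true for $j=0$. Then Step 1 applies on $(t_j,t_{j+1})$. Since $1+\rho b\ge b^2$, it gives
\[
\|z(t_{j+1})\|\le\delta^{b^{j-1}+\rho b^j}\le\delta^{b^{j+1}} .
\]
This defines $f$ on $(0,t_\infty)$, and we set $f=0$ afterwards. By \eqref{step} and $\delta\le e^{-1}$,
\[
\|f\|_{L^2(Q)}\le e^{2C_1/T}\delta+\sum_{j\ge1}\delta^{b^{j-1}}\le e^{C/T}\delta .
\]
The solution with this control is continuous in $L^2(\Om)$. Hence $z(t_\infty)=0$, and $z$ stays zero by uniqueness. This proves (i).

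\emph{Step 3.} Let $\mu=0$ and $f=0$. By \eqref{dissipation}, $\|z(t)\|$ is nonincreasing and $\int_0^\infty E(z)\df t<\infty$. Lemma \ref{embedding} then gives $\|z(t)\|\to0$. If $p>2$, we have $E(z)\ge\|\nabla z\|_p^p\ge C^{-1}\|z\|^p$. In that case \eqref{dissipation} gives $\|z(t)\|\le Ct^{-1/(p-2)}$, with $C$ independent of $z_0$. To obtain (ii), wait until (i) applies with $T=1$.
\end{proof}

\subsection{Necessity of the condition}

We no longer assume \eqref{sub}. When $\alpha_c\ge2$, a small control cannot remove an excess of $u$ over $u_*$ at $c$ within a given time.

\begin{theorem}\label{negative}
Assume {\rm(A)}, and suppose that $(p-2)\beta_c\ge2$ for some $c\in Z\setminus\ol\om$. For every $T>0$ there is $\e_0>0$ with the following property. Let $u_0\in L^2(\Om)$ satisfy $u_0\ge u_*$, and let $u_0-u_*$ have a positive lower bound on some ball centered at $c$. Then
\[
u(T)\ne u_*\qquad\text{whenever }\|f\|_{L^2(Q)}\le\e_0 .
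\]
In particular, there is no time in which \eqref{main} is locally exactly controllable to $u_*$.
\end{theorem}

\begin{proof}
Necessarily $p>2$. Take $c=0$, write $\alpha,\beta$ for $\alpha_c,\beta_c$, and fix $r\le R$ with $\ol{B_{2r}}\cap\ol\om=\emptyset$.

\emph{Step 1.} For $\delta>0$ consider
\[
\underline z(x,t)=\delta-\eta(t)|x|^{\beta+1},\qquad\eta(t)=\eta_*e^{K(t-T)},
\]
with $K>0$ to be chosen. By \eqref{symbol}, we can fix $\eta_*>0$ so that $|\nabla\underline z|\le\frac12|\nabla u_*|$ in $B_r\times[0,T]$. Differentiate the identity
\[
F(x,\nabla\underline z)=\int_0^1Da(\nabla u_*+s\nabla\underline z)\,\nabla\underline z\df s .
\]
Using \eqref{symbol} and $\alpha\ge2$, we find
\[
\big|D_x[F(x,\nabla\underline z)]\big|\le C_3\eta|x|^{\alpha+\beta-1}\le C_3\eta|x|^{\beta+1}\quad\text{for }0<|x|<r,
\]
with $C_3$ independent of $K$ and $\delta$. In particular, $F(x,\nabla\underline z)$ is Lipschitz across $0$. With $K=C_3+\mu$, we obtain
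\[
\pt_t\underline z-\Div F(x,\nabla\underline z)-\mu\underline z\le0\quad\text{weakly in }B_r\times(0,T).
\]

\emph{Step 2.} Let $\|f\|_{L^2(Q)}\le1$, and extend $f$ by zero in time. Let $z^0$ solve \eqref{zeq} on $(0,T+1)$ with control $f$ and initial value zero, and set $z^0=0$ for $t<0$. In $B_{2r}\times(-1,T+1)$, the function $y=e^{-\mu t}z^0$ solves an equation $\pt_ty=\Div\widetilde F(x,t,\nabla y)$ with
\[
\widetilde F\cdot\xi\ge C^{-1}|\xi|^p,\qquad|\widetilde F|\le C(|\xi|^{p-1}+1).
\]
Here $C$ may depend on $T$. By \eqref{energy}, $y$ is bounded in $L^\infty(L^2)\cap L^p(W^{1,p})$, uniformly in $f$.

For $p>2$, local weak solutions of such equations satisfy interior sup and H\"older bounds that depend only on these quantities \cite[Chapters III and V]{DB}. The functions $z^0$ are therefore uniformly bounded and equicontinuous on $\ol{B_r}\times[0,T]$. By \eqref{energy}, they tend to zero in $L^2$ as $\|f\|_{L^2(Q)}\to0$, and hence uniformly on that set. We can thus choose $\e_0>0$ so that $\|f\|_{L^2(Q)}\le\e_0$ implies
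\[
|z^0|\le\tfrac12\eta(0)r^{\beta+1}\quad\text{on }\ol{B_r}\times[0,T].
\]

\emph{Step 3.} Since $z_0\ge0$, comparison gives $z\ge z^0$ in $Q$. By hypothesis, $z_0\ge\delta_1>0$ on $B_{r_1}$ for some $r_1\le r$. Choose $\delta=\min\{\delta_1,\frac12\eta(0)r_1^{\beta+1}\}$. Then $\underline z(\cdot,0)\le z_0$ in $B_r$, and $\underline z\le z^0\le z$ on $\pt B_r\times(0,T)$. Comparison in $B_r\times(0,T)$ yields
\[
z(x,T)\ge\delta-\eta_*|x|^{\beta+1}\quad\text{for a.e. }x\in B_r .
\]
The right side is positive near $0$, so $z(T)\neq0$. For the last assertion, take $u_0=u_*+s\zeta_{c,R}$ with $s>0$ arbitrarily small.
\end{proof}

\subsection{\texorpdfstring{$p$}{p}-harmonic targets in the plane}

Let $N=2$ and $1<p<\infty$, and identify $\R^2$ with $\C$. Let $u_*$ be a nonconstant $p$-harmonic function. Its complex gradient $\pt u_*=\frac12(\pt_1u_*-i\pt_2u_*)$ is quasiregular \cite{BI,Ma}. Thus $u_*$ is $C^1$, its critical points are isolated, and it is smooth away from them. Near a critical point, which we take to be $0$, one has $\pt u_*=\Psi^n$ with $\Psi$ quasiconformal and $\Psi(0)=0$. The integer $n\ge1$ is the \emph{multiplicity} of the point.

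We use the hodograph representation of \cite[Theorem 2]{IM}; see also \cite[Section 2]{LM}. After $u_*$ is multiplied by a constant, the inverse $\mathcal H=\Psi^{-1}$ is given for small $s$ by
\begin{equation}\label{hodograph}
\mathcal H(se^{i\theta})=e^{-in\theta}\sum_{j\ge n+1}s^{\nu_j}\big(b_je^{ij\theta}+\epsilon_j\ol{b_j}\,e^{-ij\theta}\big),\qquad b_{n+1}\ne0,\quad\sum j|b_j|^2<\infty .
\end{equation}
Here $\nu_j>0$ and $\epsilon_j$ are determined by
\begin{equation}\label{nu}
\nu_j^2+np\,\nu_j=(p-1)(j^2-n^2),\qquad\epsilon_j=\frac{\nu_j+n-j}{\nu_j+n+j}.
\end{equation}
The next lemma puts this known expansion in the form we need.

\begin{lemma}\label{planar}
A critical point of multiplicity $n$ is conical of order $\beta=n/\nu_{n+1}$. Moreover, $(p-2)\beta<2$ if and only if $p<p_n$.
\end{lemma}

\begin{proof}
Write $\nu=\nu_{n+1}$ and $\epsilon=\epsilon_{n+1}=\frac{\nu-1}{\nu+2n+1}$. By \eqref{nu}, $0<\nu<\frac{2n+1}n$, which gives $(2n+1)|\epsilon|<1$. The first term of \eqref{hodograph} is
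\[
\mathcal H_0(se^{i\theta})=b_{n+1}s^\nu e^{i\theta}(1+\epsilon\Theta),\qquad\Theta=\frac{\ol{b_{n+1}}}{b_{n+1}}e^{-i(2n+2)\theta}.
\]
Its Jacobian is $\nu|b_{n+1}|^2s^{2\nu-2}$ times
\[
1-(2n+1)\epsilon^2-2n\epsilon\operatorname{Re}\Theta\ \ge\ (1+|\epsilon|)\big(1-(2n+1)|\epsilon|\big)>0 .
\]
The map $\mathcal H_0$ is homogeneous, does not vanish for $s>0$, and has winding number one. It is therefore a diffeomorphism of $\C\setminus\{0\}$.

The exponents $\nu_j$ are strictly increasing and grow linearly. Hence $s^{-\nu}\mathcal H(s\,\cdot)\to\mathcal H_0$ in $C^\infty_{\rm loc}(\C\setminus\{0\})$ as $s\to0$, and $|\mathcal H(\xi)|$ is comparable to $|\xi|^\nu$ near $0$. The inverse maps $s^{-1}\Psi(s^\nu\,\cdot)$ thus send each compact annulus into a fixed compact annulus, and they converge locally uniformly to $\mathcal H_0^{-1}$. By the inverse function theorem, all their derivatives converge too. Taking $n$-th powers gives \eqref{conical} with $\beta=n/\nu$.

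For $p\le2$, both $(p-2)\beta<2$ and $p<p_n$ hold. For $p>2$, the first inequality says that $\nu>n(p-2)/2$. The function $t\mapsto t^2+npt$ is increasing for $t>0$, so by \eqref{nu} this is equivalent to
\[
n^2(p-2)(3p-2)<4(2n+1)(p-1).
\]
The difference of the two sides is a convex quadratic in $p$ that is negative at $p=2$. The inequality is therefore equivalent to $p<p_n$.
\end{proof}

Combining Lemma \ref{planar} with Theorems \ref{positive} and \ref{negative} gives the classification.

\begin{theorem}\label{plane}
Let $\Om\subset\R^2$ be a smooth bounded domain, and let $1<p<\infty$, $\mu=0$, $g=0$. Let $u_*$ be $p$-harmonic in $\Om$ and smooth up to the boundary near $\pt\Om$, with $\nabla u_*\ne0$ on $\pt\Om$. Let $T>0$, and let $\om$ be a nonempty open set whose closure contains no critical point of $u_*$.

Then \eqref{main} is locally exactly controllable to $u_*$ in time $T$ if and only if $p<p_n$ for the multiplicity $n$ of every critical point, where $p_n$ is defined by \eqref{pn}. In that case all conclusions of Theorem \ref{positive} hold.
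\end{theorem}

\begin{corollary}
Let $\Om$ be a smooth bounded plane domain with exactly two holes, and let $1<p<\infty$, $\mu=0$, $g=0$. Let $u_*$ be the $p$-harmonic function equal to $0$ on the outer boundary curve and to $1$ on both inner curves. Then $u_*$ has exactly one critical point $c$. For every $T>0$ and every nonempty open $\om$ with $c\notin\ol\om$, equation \eqref{main} is locally exactly controllable to $u_*$ in time $T$ if and only if
\[
p<\frac{10+2\sqrt{13}}3 .
\]
\end{corollary}

\begin{proof}
We have $u_*\in C^{1,s}(\ol\Om)$ for some $s>0$ by \cite{Li}, and $\nabla u_*\ne0$ on $\pt\Om$ by the Hopf lemma \cite{Va1}. Schauder estimates then give smoothness near $\pt\Om$. On each boundary curve $\nabla u_*$ is normal and nonzero. By the Poincar\'e--Hopf formula in the plane, its indices sum to the Euler characteristic of $\Om$, which is $-1$. A critical point of multiplicity $n$ has index $-n$. So there is exactly one critical point, and its multiplicity is $1$.
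\end{proof}

\subsection{Targets in every dimension}

\begin{corollary}
Let $N\ge2$, $p>\frac{2N}{N+2}$, $\mu=0$ and $T>0$.
\begin{enumerate}
\item[(i)] Let $u_*\in C^\infty(\ol\Om)$ be a Morse function with $\emptyset\ne Z\subset\Om\setminus\ol\om$, and let $g=-\Delta_pu_*$. Then \eqref{main} is locally exactly controllable to $u_*$ in time $T$ if and only if $p<4$.
\item[(ii)] Let $\Om=B_1$ and $g=1$, and let $u_*$ be the steady state vanishing on $\pt\Om$. Then the conclusions of Theorem \ref{positive} hold for every nonempty open $\om$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), \eqref{conical} holds with $\beta_c=1$ and $H_c(x)=D^2u_*(c)x$. In (ii), $u_*$ is a positive multiple of $1-|x|^{p/(p-1)}$, so $\alpha_0=\frac{p-2}{p-1}<1$.
\end{proof}

The term $\mu u$ in \eqref{main} lets us also reach a nonstationary solution of the equation without a source.

\begin{corollary}
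Let $N\ge2$, $p>2$ and $\Om=B_1$. Let $u_*\in C^1(\ol\Om)$ be the positive radial solution of $-\Delta_pu_*=\frac1{p-2}u_*$ that vanishes on $\pt\Om$. For every $T>0$ and every nonempty open $\om$, there are $\delta,C>0$ with the following property. If $\|u_0-u_*\|\le\delta$, there is a control with $\|f\|_{L^2(Q)}\le C\|u_0-u_*\|$ such that the solution of
\[
\pt_tu-\Delta_pu=\chi_\om f,\qquad u|_{\pt\Om}=0,\qquad u(0)=u_0
\]
coincides at time $T$ with the uncontrolled solution $(1+t)^{-1/(p-2)}u_*(x)$.
\end{corollary}

\begin{proof}
Let $\mu=\frac1{p-2}$. The substitution $u(x,t)=(1+t)^{-\mu}\tilde u(x,\log(1+t))$ turns the equation into \eqref{main}, with $g=0$ and control $(1+t)^{\mu+1}f$. It remains to check (A) and \eqref{sub}.

Write $u_*=y(|x|)$ and $h(s)=\int_0^1y(s\tau)\tau^{N-1}\df\tau>0$. The radial equation gives
\[
y'=-(\mu sh)^{1/(p-1)},\qquad sh'=y-Nh .
\]
Thus $Z=\{0\}$, and $u_*$ is smooth elsewhere. As $r\to0$, the functions $y_r=y(r\,\cdot)$ and $h_r=h(r\,\cdot)$ converge locally uniformly to $y(0)$ and $y(0)/N$. They satisfy
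\[
y_r'=-r^{p/(p-1)}(\mu sh_r)^{1/(p-1)},\qquad sh_r'=y_r-Nh_r .
\]
By repeated differentiation, the convergence holds in $C^\infty_{\rm loc}(0,\infty)$. Since $r^{-1/(p-1)}y'(rs)=-(\mu sh_r(s))^{1/(p-1)}$, the origin is conical of order $\frac1{p-1}$. Hence $\alpha_0<1$, and Theorem \ref{positive}(i) applies.
\end{proof}

\end{document}
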